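# TRAVELLING WAVES OF THE FITZHUGH MODEL WITH CROSS-DIFFUSION: A DIRECT PROOF OF THE LOCAL BIFURCATION DIAGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berezovskaya, Camacho, Wirkus and Karev described the fast and slow travelling waves of a FitzHugh model with cross-diffusion by two bifurcation diagrams, valid near the most degenerate parameter point. They obtained one diagram from a quoted normal form theorem, and the non-local part of the other by computation. We prove both diagrams directly, near that point and for any fixed speed other than the threshold speed. The potential satisfies a classical Liénard equation whose damping is the derivative of the restoring force plus a constant. This relation determines the small cycles of both systems at once, and one Riccati equation determines the remaining cycles. No known bifurcation diagram and no numerical computation is used.

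AMS classification scheme numbers: 34C05, 34C23, 92C99

## 1. Introduction

FitzHugh (1961) reduced the firing of a nerve membrane to the interaction of a potential and a recovery variable. Propagation along the axon is usually modelled by letting the potential diffuse. Berezovskaya, Camacho, Wirkus and Karev (2005), cited below as BCWK, used a cross-diffusion term instead. Their main result, Theorem 2, gives the bifurcation diagrams of the wave system above and below a threshold speed.

The model without space was analysed by Volokitin and Treskov (1994) and by Baráková and Volokitin (2005). The associated cubic Liénard equations were studied by Dangelmayr and Guckenheimer (1987) and by Khibnik, Krauskopf and Rousseau (1998). BCWK take their fast diagram from the last paper. They find the local boundaries from two Lyapunov values, and the non-local ones numerically.

Our proof starts by eliminating the recovery variable, whereas BCWK eliminate the potential. Two later ideas are borrowed, although we prove what we need from them.

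- Monotonicity of the ratio of damping to restoring force is the uniqueness criterion of Zhang (1986). Its hyperbolic form, and the width equation in our Lemma 2, appear in Cao, Chen and Tang (2026, Theorem 1.1 and Lemma 2.3).
- Picard–Fuchs and Riccati equations are a standard tool for quartic Hamiltonians; see Dumortier and Li (2001, 2003), who treat general quadratic damping.

Section 2 fixes notation, Section 3 states the diagrams, and Section 4 discusses them. The proofs are in the Appendix.

## 2. The local membrane model

The local model is
$$\varepsilon p_t=-p^3+p-q\equiv F_1,\qquad q_t=k_1p-q-k_2\equiv F_2 .$$
Put
$$a=1-k_1,\quad b=k_2,\quad \lambda=\frac{1-\varepsilon}3,\qquad f(x)=x^2-\lambda,\quad g(x)=x^3-ax-b .$$
The degenerate point $M(k_1=1,k_2=0,\varepsilon=1)$ becomes $a=b=\lambda=0$. A *cut* is a plane $\varepsilon=\text{const}$, that is, $\lambda=\text{const}$. A *ray* is a curve $(a,b)=(r^2\bar a,r^3\bar b)$, $r>0$.

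Equilibria correspond to the roots of $g$. In the wedge $W=\{27b^2<4a^3\}$ there are three, $x_1<x_2<x_3$. Two of them merge on $S=\partial W$, and outside $\overline W$ there is one, $x_0$. We write
$$H_i=x_i^2,\qquad \Omega=\{27b^2+16a^3>0\}.$$
Outside $\overline W$, the set $\Omega$ is given by $a+3x_0^2>0$.

A cycle or homoclinic loop is *small* if it surrounds just one of three equilibria. A loop is *big* if it surrounds two. A cycle is *outer* if it surrounds all the equilibria.

## 3. The cross-diffusion model

### 3.1. The wave system

Add $Dq_{xx}$, with $D\ge0$, to the right side of the first equation. Look for solutions depending on $\eta=t+x/c$, where $c>0$ is the speed. With $d=D/c^2$ and $m=\varepsilon-dk_1$, they satisfy the wave system of BCWK:
$$m\,p_\eta=F_1-dF_2,\qquad q_\eta=F_2. \tag{1}$$
It is *fast* if $m>0$ and *slow* if $m<0$. On a neighbourhood of $M$ these conditions mean $c^2>D$ and $c^2<D$. We fix $c$ and $D$ with $c^2\ne D$.

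From now on $x$ denotes $p$, and $t=\pm\eta/\sqrt{|m|}$. Upper signs refer to the fast system and lower signs to the slow one. We show in 5.2 that (1) is exactly
$$\dot x=y,\qquad \dot y=-\delta f(x)y\mp g(x),\qquad \delta=3/\sqrt{|m|}. \tag{2}$$
Here $\delta$ is a positive analytic function of $(a,\lambda)$. Stability always refers to $t$.

### 3.2. The bifurcation diagrams

Both theorems concern a small neighbourhood $N$ of the phase origin. The parameters satisfy $|a|^3+b^2\le r_0^6$ and $|\lambda|\le\lambda_0$, where first $r_0$ and then $\lambda_0$ is taken small. Cycles and connections are described off $S$. By the symmetry $(x,y,b)\mapsto(-x,-y,-b)$, we assume $b\ge0$.

A function $X(a,b)$ also gives its name to the surface $\lambda=X$ and to the trace of that surface in a cut.

**Theorem 1 (fast system).** *Let $c^2>D$. There are continuous functions $P_1,P_3,R$ on $\overline W$ and $C$ on $\Omega$ with the following properties.*

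*(i) The point $x_2$ is a saddle. Every other $x_i$ attracts for $\lambda<H_i$ and repels for $\lambda>H_i$. A small cycle around $x_i$, $i=1,3$, exists exactly when $P_i<\lambda<H_i$. It is unique, hyperbolic and repelling.*

*(ii) Small loops occur exactly at $\lambda=P_1$ and $\lambda=P_3$. For $b>0$ we have $P_1<R<P_3$, and a big loop occurs exactly at $\lambda=R$. For $b=0$ the three values coincide and the loops form a figure eight.*

*(iii) Put $T=R$ in $W$ and $T=H_0$ outside. In $\Omega$ we have $C<T$. There is no outer cycle for $\lambda<C$, a double one for $\lambda=C$, two for $C<\lambda<T$, and one for $\lambda\ge T$. Outside $\Omega$ there is one for $\lambda>T$ and none otherwise. Except for the double cycle, they are hyperbolic; the outermost attracts and the other repels.*

*(iv) A cut $\varepsilon>1$ contains only $S$. In a cut $\varepsilon<1$, each of the six curves in $W$ runs from $b=0$ to $S$ and meets every ray once. The order of the six functions changes from*
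$$C<P_1=R=P_3<H_1=H_3\quad\text{on } b=0$$
*to*
$$P_1=H_1<C<R<P_3<H_3\quad\text{on }S$$
*through exactly four crossings: $P_1$ with $C$, and $H_1$ with each of $P_3,R,C$. Outside $W$, the line $H_3$ continues as $H_0$, and $C$ continues until it ends on $H_0$ at $a=-3\lambda$.*

**Theorem 2 (slow system).** *Let $c^2<D$. Outside $\overline W$ the only bounded orbit is a saddle. In $W$ the points $x_1,x_3$ are saddles. There are continuous functions $P,L_+,L_-$ on $\overline W$ with the following properties.*

*(i) The point $x_2$ attracts for $\lambda\le H_2$ and repels otherwise. A cycle exists exactly when $H_2<\lambda<P$. It is unique, hyperbolic and attracting.*

*(ii) The upper and lower connections between the saddles occur exactly at $\lambda=L_+$ and $\lambda=L_-$. For $b>0$ we have $L_-<P<L_+$, and a loop occurs exactly at $\lambda=P$; it is a small loop of $x_1$. For $b=0$ the three values coincide.*

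*(iii) A cut $\varepsilon>1$ contains only $S$ and $L_-$. The latter runs within $b>0$ from $S$ to the edge of the neighbourhood.*

*(iv) In a cut $\varepsilon<1$, the curves $H_2$ and $P$ start at the point $a=3\lambda$ of $S$, and $L_+$ starts on $S$ nearer the cusp. The curves $P$ and $L_+$ end at a common point of $b=0$. From there $L_-$ runs to the edge of the neighbourhood, crossing $H_2$ once. There are no other intersections.*

The proofs also identify the limits of the separatrices, so the position of $\lambda$ among these functions determines the phase portrait. Counting mirror images, the open domains carry $18+3=21$ fast portraits and $9+1=10$ slow ones.

The local boundaries are $27b^2=4a^3$ and $b^2=\lambda(\lambda-a)^2$. Their special points $a=3\lambda$ and $a=-3\lambda$ are $k_1=\varepsilon$ and $k_1=2-\varepsilon$, the lines $SH$ and $CH$ of BCWK.

### 3.3. Fast and slow travelling waves

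Cycles of (2) are wave trains, loops are impulses, and orbits joining different equilibria are fronts. Near $M$, up to three fast trains coexist at a given speed, but there is at most one slow train. The travelling spike, which corresponds to a big loop, occurs only in the fast system.

## 4. Discussion and conclusion

Theorems 1 and 2 are the two parts of Theorem 2 of BCWK. The case $D=0$ gives their Theorem 1 on the local model. BCWK present the diagrams as schematic figures. We have stated them in words, and the boundaries and numbers of portraits agree with their written description.

Two details deserve comment. BCWK call the Hopf bifurcations supercritical, but over $\Omega$ the fast one produces a repelling cycle. Also, the crossing of $L_-$ with $H_2$ occurs at $a$ of order $\sqrt\lambda$, so a picture of the region $a=O(\lambda)$ does not show it.

The simplification comes from the form (2). It has no terms in $y^2$ or $y^3$, so no remainder has to be discarded, and $g'-3f$ is constant. With the upper sign it is, after scaling, the family of Khibnik, Krauskopf and Rousseau itself. Sections 5.5–5.7 replace the appeal to their diagram.

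We make no claim far from $M$, or about the stability of the waves in the partial differential equation.

## 5. Mathematical Appendix. Proof of Theorems

### 5.1. Plan of the proof

We first treat the small cycles of both systems, then finish the slow system, and finally the fast one. We use Poincaré–Bendixson theory, the formula $\exp(-\delta\oint f\,dt)$ for the multiplier of a cycle, and three standard tools (Duff 1953; Perko 2001, Chapter 4).

*Scaling.* The substitution $(x,y,t)\to(rx,r^2y,t/r)$ preserves the form (2). It replaces $(\delta,a,b,\lambda)$ by $(\delta r,a/r^2,b/r^3,\lambda/r^2)$.

*Rotation.* Orbits satisfy $dy/dx=-\delta f\mp g/y$. If the damping $\delta f$ is lowered with $g$ fixed, forward orbits and unstable separatrices move outwards, and stable separatrices move inwards. Cycles of the two fields are disjoint.

Raising $\lambda$ lowers the damping in $N$. Moving out along a ray, with $\lambda>0$ fixed, raises the scaled damping $\delta(rx^2-\lambda/r)$.

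*Melnikov's formula.* Along a saddle connection or a non-hyperbolic cycle, put
$$\langle\phi\rangle=\int\phi\,\omega\,dt,\qquad \omega(t)=\exp\Big(\delta\int_0^t f\,dt'\Big).$$
An infinitesimal change $\phi$ of $\dot y$ splits the orbit by a fixed nonzero multiple of $\langle y\phi\rangle$. In particular, the splitting has nonzero derivative in $\lambda$.

### 5.2. Liénard form of the wave system

Write $\partial=d/d\eta$. Then $(\partial+1)q=k_1p-k_2$ and $(\partial+1)F_2=k_1p_\eta$. Applying $\partial+1$ to the first equation of (1) gives
$$m\,p_{\eta\eta}+3f(p)\,p_\eta+g(p)=0 .$$
The map $(p,q)\mapsto(p,p_\eta)$ is invertible because $d\neq1$. This proves (2).

Put $\kappa=3\lambda-a$, so that $g'=3f+\kappa$.

**Lemma 1.** *On a cycle or a closed contour of saddle connections,*
$$\oint fy^2dt=0,\qquad \kappa\oint y^2dt=\pm\oint g^2dt .$$
*Hence $\lambda>0$ and $\pm(\lambda-a/3)>0$. The same holds for $\delta=0$ on contours satisfying the first equality.*

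*Proof.* The first equality is the energy balance. For the second, integrate $d(gy)=(g'y^2\mp g^2)\,dt-\delta fg\,dx$. ∎

We record a consequence for the fast system. Suppose that cycles converge, as the parameters converge, to a contour that is not a point. We allow $\delta\to0$. The area $\oint y^2dt$ stays bounded and $\oint g^2dt$ stays away from zero, so $\lambda>a/3$ in the limit. An equilibrium on the contour has $g'\le0$, and therefore $f<0$. The cycles spend unbounded time near such points and bounded time elsewhere. Thus
$$\oint f\,dt\to-\infty\quad\text{if the limit contour contains an equilibrium.} \tag{3}$$

### 5.3. Small cycles

**Lemma 2.** *Let $(a,b)\in W$, let $e$ be a non-saddle, and let $\Sigma$ be the vertical strip or half-plane around $e$ bounded by the neighbouring saddles.*

*(i) If $\pm(\lambda-e^2)\ge0$, then $\overline\Sigma$ contains no cycle and no closed contour of connections. The point $e$ repels in the fast system and attracts in the slow one.*

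*(ii) Otherwise $\Sigma$ contains at most one cycle. It is hyperbolic, repelling in the fast system and attracting in the slow one.*

*Proof.* Partial fractions give
$$\frac{3f}{g}=\sum_i\frac{c_i}{x-x_i},\qquad c_i=\frac{3f(x_i)}{g'(x_i)}=1-\frac{\kappa}{g'(x_i)},\qquad \sum_i c_i=3 .$$
Suppose $\pm\kappa>0$ and $\pm(e^2-\lambda)\ge0$. In the slow system $c_1,c_3>0$ and $c_2\ge0$. In the fast system with $e=x_3$, we have $0\le c_3<1$, $c_2>0$ and $c_1+c_2>0$, while $|x-x_2|<|x-x_1|$ in $\Sigma$. The case $e=x_1$ is symmetric. Differentiation now shows that **$f/g$ strictly decreases on each side of $e$ in $\Sigma$**.

(i) At $\lambda=e^2$ we have $\kappa=g'(e)$, so this applies, and $f/g$ has a finite value $k$ at $e$. Hence $\pm(f-kg)<0$ in $\Sigma$ for $x\ne e$. The inequality persists when $\pm(\lambda-e^2)\ge0$.

Multiply the field by the Dulac function $\beta=\exp\big(\mp\delta k(y+\delta\int f\,dx)\big)$. Its divergence becomes $-\delta\beta(f-kg)$, which has one sign. This proves (i).

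(ii) On a cycle, Lemma 1 gives $\pm\kappa>0$, so the monotonicity applies. Let the upper and lower arcs be $y=u(x)$ and $y=-v(x)$. Put
$$G=\pm g,\qquad w=u+v,\qquad \theta=\log(u/v).$$
From $u'=-\delta f-G/u$ and $v'=\delta f-G/v$ we obtain
$$w'=-G\Big(\frac1u+\frac1v\Big),\qquad \frac{d\theta}{dw}+\frac{2\sinh\theta}{w}=\frac{\delta f}{G}.$$
On each side of $e$, the width $w$ is therefore a coordinate. It runs from $0$, where $\theta\to0$, to its maximum $w_*$ at $e$.

Let $Z(w)$ and $\psi(w)$ be the differences, right minus left, of $\theta$ and of $\delta f/G$. Then
$$Z'+KZ=\psi,\qquad K>0,\qquad Z(0)=Z(w_*)=0 .$$
Choose $E>0$ with $E'=KE$; it is bounded near $0$. Then $EZ$ vanishes at both ends and has derivative $E\psi$.

In the slow system $\psi$ strictly decreases. So $EZ$ first rises and then falls, which gives $Z>0$ and
$$\delta\oint f\,dt=\int_0^{w_*}\psi\,dw=\int_0^{w_*}KZ\,dw>0 .$$
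In the fast system the signs are reversed. Thus all cycles in $\Sigma$ are hyperbolic and have the same stability. Two adjacent ones cannot, so there is at most one. ∎

The Dulac argument also applies locally at any weak focus $e$ of the fast system. There
$$(f/g)'(e)=-(a+3e^2)/g'(e)^2 .$$
So the focus has order one unless $a+3e^2=0$. It repels if $a+3e^2>0$ and attracts if $a+3e^2<0$.

### 5.4. Proof of Theorem 2

On the closure of a bounded orbit, $g\le0$ where $x$ is largest and $g\ge0$ where $x$ is smallest. This settles the exterior of $\overline W$. In $W$ it confines bounded orbits to $x_1\le x\le x_3$.

*Connections.* Write the roots as $r(\sigma-1)$, $-2r\sigma$, $r(\sigma+1)$. Here $|\sigma|\le1/3$, and $\sigma$ has the sign of $b$. After scaling by $r$, the damping is $\delta rx^2-\nu$, where $\nu=\delta\lambda/r$.

At $\delta r=0$, the upper connection is the classical bistable front
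$$y=\big(1-(x-\sigma)^2\big)/\sqrt2,\qquad \nu=3\sqrt2\,\sigma .$$
Melnikov's formula and the implicit function theorem continue it to small $\delta r$, with $\partial\nu/\partial(\delta r)=\langle x^2y^2\rangle/\langle y^2\rangle>0$. This is uniform up to $|\sigma|=1/3$, where the front follows the strong manifold of the saddle-node. Using the symmetry for the lower connection, we get
$$L_\pm:\qquad \lambda=\pm3\sqrt2\,\sigma r/\delta+r^2\Psi(\pm\sigma,\delta r), \tag{4}$$
with $\Psi$ smooth and positive. By rotation there are no other connections between the saddles. For $b>0$, (4) gives $L_-<L_+$.

*The loop.* Let $L_-\le\lambda\le L_+$ and $b>0$. The unstable and stable separatrices of $x_1$ reach the $x$-axis at points $u,s\in[x_2,x_3]$. At $L_-$ we have $u<s=x_3$, and at $L_+$ we have $s<u=x_3$. By rotation, $u=s$ at exactly one value $P$. For $b=0$ put $P=L_\pm$.

The same comparisons show which separatrices are trapped around $x_2$:

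| Range | Trapped separatrices |
|---|---|
| $\lambda<L_-$ | an unstable one of each saddle |
| $L_-<\lambda<P$ | an unstable one of $x_1$ |
| $P<\lambda<L_+$ | a stable one of $x_1$ |
| $\lambda>L_+$ | a stable one of each saddle |

The others leave the strip.

For $\lambda>P$, a trapped stable separatrix cannot come from an attracting cycle, so it comes from $x_2$. Hence there is no cycle, and $\lambda>H_2$. Lemma 2(i) and Lemma 1 now give
$$H_2<P<a/3 .$$
For $H_2<\lambda<P$, Poincaré–Bendixson supplies a cycle. There is none at $\lambda=P$, since it would persist. This proves (i) and (ii).

*Cuts.* The last inequalities show that $P$ and $H_2$ meet on $S$, where $x_2^2=a/3$. For $b\ge0$, the functions $P$ and $L_+$ are positive, so they increase along rays. Each therefore meets every ray once in a cut $\lambda>0$, and misses the cuts $\lambda<0$.

By (4), the curve $L_-$ is
$$\sigma=\frac{\delta}{3\sqrt2}\Big(r\Psi(-\sigma,\delta r)-\frac\lambda r\Big).$$
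The right side is a contraction in $\sigma$, so this is a graph $\sigma(r)$.

If $\lambda<0$, then $\sigma>0$. The graph meets $\sigma=1/3$ exactly once, because the decreasing term $-\lambda/r$ dominates there.

If $\lambda>0$, the graph increases from $\sigma=0$ and remains $O(r)$. Along it, $H_2=4r^2\sigma^2$ increases from $0$ to order $r_0^4$, and so equals $\lambda$ once. This proves (iii) and (iv). ∎

### 5.5. Loops of the fast system

At $M$ the energy decreases along every nonconstant orbit. We can therefore take for $N$ a disc whose boundary is crossed inwards. Cycles in $N$ shrink to the origin as the parameters tend to $M$.

*Small loops.* For $a/3\le\lambda\le4a/3$, the system scaled by $\sqrt a$ is nearly Hamiltonian. All four separatrices of $x_2$ therefore reach the $x$-axis, possibly at a node. Let $u$ and $s$ be the points reached by the unstable and stable separatrices on the right.

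At $\lambda=a/3$, the point $x_3$ attracts and there are no cycles or loops, so $u<s$. At $\lambda=H_3$, Lemma 2(i) gives $u>s$. By rotation there is exactly one loop value $P_3$, and $a/3<P_3<H_3$. The same holds for $P_1$. Lemma 2 and the trapping argument of 5.4 prove Theorem 1(i).

*Slopes.* Consider a loop of $x_2$ or a double cycle, lying on a surface $\lambda=X(a,b)$. Differentiating $\omega y$, $\omega xy$ and $\omega\phi(x)$ gives
$$\langle g\rangle=0,\qquad \langle xg\rangle=\langle y^2\rangle,\qquad \langle\phi'y\rangle=-\delta\langle f\phi\rangle\quad\text{if }\phi(x_2)=0 .$$
On a loop the integrals converge, because the integrands vanish at the saddle.

The variation of $\dot y$ is $(\delta\,d\lambda-f\,d\delta)y+x\,da+db$. Since $f$ is small on the orbit, Melnikov's formula becomes
$$(1+o(1))\,dX=(A+o(1))\,da+B\,db, \tag{5}$$
where $o(1)\to0$ at $M$ and
$$A=\frac{\langle f\cdot(x^2-x_2^2)\rangle}{2\langle y^2\rangle},\qquad B=\frac{\langle f\cdot(x-x_2)\rangle}{\langle y^2\rangle}.$$

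For $b\ge0$, the number $k=-2x_1/(x_3-x_1)$ lies in $(0,1]$, and
$$f\cdot(x-x_2)=kg+(x-x_2)\big[(1-k)(x-x_1)^2+H_1-\lambda\big].$$
Consequently,
$$\text{if }\lambda<H_1,\text{ then }B<0\text{ on a left loop and }B>0\text{ on a right loop.} \tag{6}$$
So $P_3-P_1$ has positive $b$-derivative at each of its zeros. It vanishes at $b=0$, and is therefore positive for $b>0$.

*The big loop.* A big loop requires one unstable separatrix to pass outside its stable partner and the other to pass inside. This means $P_1<\lambda<P_3$.

In that range the left unstable separatrix passes over the saddle and reaches the axis at a point $\tilde u>u$. As $\lambda\downarrow P_1$, we have $\tilde u\to u<s$. At $P_3$, we have $\tilde u>u=s$. Hence $\tilde u=s$ at exactly one value $R$, which proves (ii).

These inequalities also locate the separatrices.

- The right unstable one tends to $x_3$ for $\lambda<P_3$, and to an outer cycle for $\lambda>P_3$.
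- The left unstable one tends to $x_1$ for $\lambda<P_1$, to $x_3$ for $P_1<\lambda<R$, and to an outer cycle for $\lambda>R$.
- The stable one on the side of $x_i$ comes from $x_i$ or its small cycle for $\lambda>P_i$. The right one comes from $x_1$ or its small cycle for $R<\lambda<P_3$. In the remaining domains, stable separatrices come from the innermost outer cycle or from $\partial N$.

*Limits on $S$.* When $x_1$ and $x_2$ merge, $P_1$ is squeezed to $a/3$. By the identity of Lemma 1, limit values of $P_3$ and $R$ exceed $a/3$. The double point is then a saddle-node with a positive eigenvalue.

The unstable separatrices converge to its strong unstable manifold. The right stable one converges to its only incoming orbit. Thus the limit values solve $u=s$ and $\tilde u=s$, and by rotation they are unique. They satisfy $R<P_3$ because $\tilde u>u$. They satisfy $P_3<H_3$ because the Dulac inequality survives in the limit.

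### 5.6. Outer cycles of the fast system

For $\delta=0$, the function $h=2y^2+(x^2-a)^2-4bx$ is constant on orbits. On its ovals put $I(h)=\oint fy\,dx$, so that $4I'=\oint f\,dt$. For small $\delta$, the return map changes $h$ by $-4\delta I(h)+O(\delta^2)$.

**Lemma 3.** *If $I=I'=0$ on an oval that is not inside a figure eight, then $I''>0$. If $I'=I''=0$ at a nondegenerate centre, then $I'''>0$.*

*Proof.* Let $I_k=\oint x^ky\,dx$ and $J_k=\oint x^kdt=4I_k'$. Integrating $d(x^jy)$ and using the definition of $h$ gives
$$(k+3)I_k=(h-a^2)J_k+3bJ_{k+1}+aJ_{k+2},$$
$$J_3=aJ_1+bJ_0,\qquad J_4=I_0+aJ_2+bJ_1 .$$
Differentiating for $k=0,1,2$, we get
$$4\begin{pmatrix}h-a^2&3b&a\\ ab&h&3b\\ 3b^2&4ab&h\end{pmatrix}\begin{pmatrix}J_0'\\J_1'\\J_2'\end{pmatrix}=\begin{pmatrix}-J_0\\0\\J_2-aJ_0\end{pmatrix}.$$
The determinant is $\Delta=\prod(h-h_i)$, where $h_i=(a-x_i^2)(a+3x_i^2)$ are the three complex critical values. It is positive on our ovals.

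By Cramer's rule, the time average $\mu=J_2/J_0$ of $x^2$ satisfies
$$4\Delta\mu'=Q(\mu,h):=(2\mu-a)h^2+\big(a(\mu-a)^2+3b^2\big)h-b^2(3\mu+a)^2 .$$
At a zero of $\mu'$, the second derivative $\mu''$ has the sign of $Q_h$, and
$$hQ_h=(2\mu-a)h^2+b^2(3\mu+a)^2. \tag{7}$$
Near a nondegenerate centre $e$, of level $h_0$, the relation $\oint g\,dt=0$ gives
$$\mu=e^2-\frac{a+3e^2}{4g'(e)^2}(h-h_0)+O\big((h-h_0)^2\big). \tag{8}$$

We claim that on the annulus containing our oval, $\mu$ has at most one critical point, a nondegenerate minimum.

First suppose $Q=0$ and $Q_h\le0$ at a point $(\mu_*,h_*)$ with $h_*>0$. By (7), $a\ge2\mu_*>0$, and equality would give $Q_h>0$. So $Q(\mu_*,\cdot)$ is strictly concave, and is negative beyond $h_*$. Hence $\mu\le\mu_*$ from then on. On an unbounded annulus this contradicts $\mu\to\infty$. The only bounded annulus to consider is the interior of a cuspidal loop. There $27b^2=4a^3$, and $Q$ vanishes identically at the final level $h=4a^2/3$, again a contradiction.

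Levels $h\le0$ occur only on an annulus starting at a centre with $h_0<0$. Then $b\ne0$, $e^2>a$ and $a+3e^2>0$, so $(a,b)\in\Omega$. By (8), $\mu$ initially decreases, so $Q_h\ge0$ at its first critical point. If $h<0$ there, (7) gives $2\mu\le a$, and then $Q<0$, which is impossible. If $h=0$, then $\mu=-a/3$ and $9Q_h=16a^3+27b^2>0$. The claim follows.

Now $4I'=J_0(\mu-\lambda)$. Suppose $I=I'=0$ and $I''\le0$ on an oval. By the claim, $\mu>\lambda$ and $\mu'<0$ on all earlier ovals. If the annulus starts at a centre, integration gives $I>0$. If it starts at a figure eight or a cuspidal loop, then $\mu$ starts from $x_2^2\le a/3$, which is less than $\lambda$ by Lemma 1. Both cases are contradictory.

Finally, if $I'=I''=0$ at a centre, (8) gives $a=-3e^2$, $b=4e^3$, $h_0=0$ and $\mu=e^2+O(h^2)$. Then $Q=5e^2h^2+O(h^3)$, while $\Delta$ has a simple zero at $0$ and is positive for $h>0$. Thus $\mu''(0)>0$, and $I'''>0$. ∎

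**Lemma 4.** *Near $M$, at every non-hyperbolic cycle in $N$, the outward displacement of the return map has negative second derivative.*

*Proof.* Take a sequence of counterexamples with parameters tending to $M$. None is small, by Lemma 2. Scale each by
$$r=\max\big(|a|^{1/2},\,|b|^{1/3},\,\lambda^{1/2},\,\max|x|\big),$$
the last maximum being over the cycle. The scaled $\delta$ tends to zero. Along a subsequence, the scaled parameters converge and the cycles converge to a subset $\Gamma$ of a level of $h$.

If $\Gamma$ is not a point, (3) shows that it is an oval. On it $I=I'=0$, and it is not inside a figure eight. Lemma 3 gives $I''>0$, a contradiction.

If $\Gamma$ is a point $e$, then $f(e)=g(e)=0$. The normalisation excludes a triple root. A double root would make the cycles small. So $e$ is a nondegenerate centre.

Use the signed coordinate $\varrho$ on the $x$-axis with $\varrho^2=h-h_0$. Let $\tau$ be the half-turn map, and define $n$ by $\varrho+\tau(\varrho)=n(\varrho-\tau(\varrho))$. Cycles are the solutions of $\tau=\tau^{-1}$. Up to a negative factor, the displacement is therefore the odd analytic function
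$$n(w)-n(-w)=\delta w\,\Phi(w^2).$$
At $\delta=0$, $\Phi(w^2)$ is a positive constant times $I(h_0+w^2/4)/w^2$. Our multiple zeros force $\Phi(0)=\Phi'(0)=0$ in the limit. Lemma 3 gives $\Phi''(0)>0$, again a contradiction. ∎

*Counting the cycles.* We use Liénard's theorem in the form of Levinson and Smith (1942). It gives exactly one cycle, which attracts, under these conditions: $f$ is even; $g$ is odd, with $xg>0$ for $x\neq0$ and $\int_0^\infty g=\infty$; and $\int_0^xf$ is negative up to its only positive zero and then increases to infinity.

This applies at $a=b=0$ and a small fixed $\lambda_*>0$. The cycle is hyperbolic by Lemma 4, and the origin repels with positive divergence. So there is still exactly one cycle at $\lambda_*$ when $r_0$ is small.

Fix $(a,b)\notin S$, and label each outer cycle with $\lambda<\lambda_*$ by its right endpoint $\xi$. By rotation these cycles are nested, and $\lambda=\Lambda(\xi)$ for an analytic function $\Lambda$ on an open set. A cycle attracts where $\Lambda'>0$ and repels where $\Lambda'<0$. By Lemma 4, every critical point of $\Lambda$ is a nondegenerate minimum.

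At the right end of a component of the domain, the cycles stay away from the equilibria. They converge to a cycle, which must be the one at $\lambda_*$. Thus the domain is a single interval. At its left end the limit contains an equilibrium.

In $W$, that limit is the big loop or the figure eight, so $\Lambda\to R$. By (3), $\Lambda$ initially decreases.

Outside $\overline W$, the limit is $x_0$, so $\Lambda\to H_0$. By the remark after Lemma 2, $\Lambda$ initially decreases over $\Omega$ and increases outside $\overline\Omega$. It also increases over $\partial\Omega$, because having a cycle with $\lambda<H_0$ is an open condition on $(a,b)$.

Taking $C=\min\Lambda$ proves (iii).

Over a compact subset of $\Omega$, double cycles cannot approach a contour through an equilibrium, by (3). Nor can they shrink to a point: the weak foci have order one, and cycles near a double root are small. The implicit function theorem therefore continues $C$ analytically across $S$. The nondegenerate minimum of $\Lambda$ persists there, so $C<R$ on $S$ as well. Finally, $C\to H_0$ at $\partial\Omega$, where no cycle has $\lambda<H_0$.

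### 5.7. End of the proof: the fast cut

All six functions are nonnegative, so only $S$ appears when $\lambda<0$. Where positive, they increase strictly along rays. Thus, in a cut with small $\lambda>0$, each curve meets every ray of its domain once.

We already know the orders on $b=0$ and on $S$. For $b>0$ we also know
$$C<R<P_3<H_3,\qquad P_1<R,\qquad P_1<H_1<H_3 .$$
So only the four pairs listed in (iv) can cross, and each must cross. It remains to show that all crossings of a given pair have the same direction, so that there is only one.

*Crossings with $H_1$.* Here $x_1=-\rho$ with $\rho=\sqrt\lambda$. Write $x_2=-z$ and $x_3=\rho+z$, where $z\ge0$. Along $H_1$ we have $db=\rho\,da$. With $\chi=(x-x_1)(x-x_2)$, direct expansion gives
$$f\cdot(x^2-x_2^2)=\rho f\cdot(x-x_2)+(x-\rho)g,$$
$$f\cdot(x-x_2)=g+z\chi,\qquad \chi(x_3)\,\chi=\chi^2-(x+2x_3)g .$$
Apply $\langle\cdot\rangle$. Since $\chi(x_3)=(2\rho+z)(\rho+2z)\ge9\rho z$, we get $2A=\rho B+1$ and $\rho B\ge-1/9$. Hence
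$$A+\rho B\ge1/3 .$$
By (5), for $X=P_3,R,C$, the difference $X-\lambda$ increases along $H_1$ at each of its zeros.

*The crossing of $P_1$ with $C$.* Scale to $a=1$ and let the cut approach $M$. Crossings stay away from $S$, because $P_1$ tends to $1/3$ there while $C$ stays away from $1/3$ by Lemma 1.

Away from $S$, the implicit function theorem at $\delta=0$ shows that the scaled values of $\lambda$ on the two curves converge in $C^1$ to Hamiltonian values $\bar P(b)$ and $\bar C(b)$. Their derivatives are the quantities $B$, computed with $\omega=1$. It suffices to prove $\bar P'<\bar C'$ wherever $\bar P=\bar C=\lambda$.

At such a point, $x_2^2<\lambda\le x_1^2\le1$. The identity behind (6) gives $\bar P'\le0$. The inequality is strict at $b=0$, where the loop $x=-\sqrt2\operatorname{sech}t$ gives $\bar P=4/5<1$.

On the outer oval, put $z=x-x_2$. Then
$$y^2/2=\alpha+\gamma z^2-x_2z^3-z^4/4,\qquad \alpha,\gamma>0 .$$
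A side of the oval that extends to $|z|=\zeta$ contributes to $\oint|z|\,dt$ the amount
$$\sqrt2\int_0^1\frac{s\,ds}{\sqrt{\alpha\zeta^{-4}(1-s^3)+\gamma\zeta^{-2}(s^2-s^3)+(s^3-s^4)/4}},$$
which increases with $\zeta$. Since $x_2\le0$, the right side extends at least as far as the left. So the time average of $x$ is at least $x_2$.

Using $\oint f\,dt=\oint g\,dt=0$, we conclude that
$$\oint f\cdot(x-x_2)\,dt=\oint\big((1-\lambda)x+b\big)dt\ \ge\ J_0\,x_2f(x_2)\ \ge0,$$
and the last inequality is strict for $b>0$. Thus $\bar P'<\bar C'$ in every case. This proves (iv) and completes the proof of Theorem 1. ∎
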